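# Which Lattices Stay Close to the Sphere Packing Bound in Fading Channels?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lattices of a fixed dimension $n$, used as infinite constellations over the real scalar fading channel with channel knowledge at the receiver. The fading density is assumed to behave like $\prod h_i^{\alpha-1}$ near the origin and to satisfy a mild upper bound. Rayleigh fading has $\alpha=2$. We ask which lattices keep their error probability within a constant factor of the sphere packing bound as the noise level $\sigma$ tends to zero.

The answer changes at $\alpha=1$. For $\alpha<1$ almost every lattice does. For $\alpha\ge1$ almost none does, and if also $n\ge3$, the rotations of any given lattice that do form a set of Hausdorff dimension zero. We express the smallest limiting factor attainable by lattices as a minimum over measures invariant under the diagonal group. For a random lattice with $n\ge3$, the factor is asymptotic in probability to $\frac{n-1}{\zeta(n)}\ln\ln\frac1\sigma$ when $\alpha=1$. When $\alpha>1$ it has order $(\ln\frac1\sigma)^{(\alpha-1)(n-1)}$ and an explicit stable limit law.

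## 1 Introduction

A fading channel multiplies each transmitted coordinate by a random gain and adds Gaussian noise. Infinite constellations (IC's), introduced by Poltyrev [2], allow the geometry of a code to be studied without a power constraint. Ingber, Zamir and Feder [3] found their dispersion in the additive white Gaussian noise (AWGN) channel. Vituri [1] treated fading channels. He proved a sphere packing bound for all IC's, and showed that lattices attain it to second order when the error probability is fixed and the dimension grows. The exponent $\alpha$ of the fading density at the origin appears there as a regularity condition, and the theorem has the same form for every $\alpha>0$.

Lattices for fading channels are usually designed for the opposite limit, where the dimension is fixed and the noise is small. The standard criterion is the minimum product distance, and the standard constructions use totally real number fields [4]. Guillén i Fàbregas and Viterbo [5] proved that the sphere bound has full diversity. They found that the best algebraic rotations perform very close to it, and that the ensemble of random rotations loses diversity. Logarithmic factors in union bounds for algebraic codes were studied in [6]. An unbounded loss of naive lattice decoding in multi-antenna channels was found in [7].

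These results do not say how special a lattice must be. The product distance criterion comes from a union bound, and an ensemble average may be dominated by rare lattices. We therefore ask: **which lattices have a true error probability within a constant factor of the sphere packing bound, and how much does a typical lattice lose?**

In this paper we show that the ratio of the two probabilities is governed by the average of an explicit function along the orbit of the lattice under diagonal matrices. This function is integrable over the space of lattices exactly when $\alpha<1$, which produces a threshold. For $\alpha\ge1$ and $n\ge3$, the ratio tends to infinity outside a set of lattices whose dimension is that of a single orbit. We also characterize the best limiting ratio, and for $n\ge3$ we find the limit law of the ratio for a random lattice.

The tools come from homogeneous dynamics. Einsiedler, Katok and Lindenstrauss [8, Theorem 1.6] proved that for $n\ge3$ the lattices with positive product distance form a set of dimension $n-1$. Using their measure classification, we extend this bound to lattices whose orbits are bounded only on average, and only along a subsequence. The closest argument is due to Usuki [9], who bounded the dimension of the set of points with low-entropy empirical measures for $n=3$. Small product distances in typical lattices were studied by Kleinbock and Margulis [10]. Dolgopyat and Fayad [11] derived a stable law from a Poisson limit for such small products, in a problem on toral translations. We follow that strategy and prove the Poisson limit we need.

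Sections 2 and 3 contain the definitions and the quoted results. Section 4 treats individual lattices and Section 5 treats random lattices. Section 6 concludes, and two lemmas are proved in the appendices.

## 2 Basic Definitions

### 2.1 Notation

Fix $n\ge2$ and $\alpha>0$, and put
$$d=n-1,\qquad p=\alpha n,\qquad T=\ln(1/\sigma).$$
The Euclidean norm is $|\cdot|$, and $V_n$ is the volume of the unit ball. The letters $c$ and $C$ denote positive constants that may change from line to line. Convergence in distribution is written $\Rightarrow$, and $O_P$ denotes a bound in probability.

### 2.2 Channel Model

The channel is
$$y=\mathbf Hx+\sigma z,\qquad \mathbf H=\operatorname{diag}(H_1,\dots,H_n),$$
where $z\sim N(0,I_n)$ is independent of $\mathbf H$. The receiver knows $\mathbf H$ and uses maximum likelihood decoding.

**Definition 2.1** (Fading of order $\alpha$). The fading has *order $\alpha$* if $(H_1,\dots,H_n)$ has a density $q(h)\prod_i h_i^{\alpha-1}$ on $(0,\infty)^n$ such that
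$$\lim_{h\to0}q(h)=q_0>0,\qquad q(h)\le C(1+\max_i h_i)^{-\theta}\quad\text{for some }\theta\in(0,p).$$

We assume this throughout. Independent Nakagami-$m$ gains have order $2m$. Memory is allowed: the moduli of a nondegenerate Gaussian vector have order 1 in the real case and order 2 in the complex case.

### 2.3 Lattices and the Diagonal Group

Rescaling a lattice is equivalent to rescaling $\sigma$. We therefore work in the space $X=SL_n(\mathbb R)/SL_n(\mathbb Z)$ of lattices of covolume one, with its Haar probability measure $m_X$. It carries the metric induced by a right-invariant Riemannian metric on $SL_n(\mathbb R)$.

Let $\lambda(\Lambda)$ be the length of a shortest nonzero vector of $\Lambda$. It is bounded above on $X$, and the sets $\{\lambda\ge c\}$ are compact by Mahler's criterion. Let $\Lambda'$ be the set of primitive vectors of $\Lambda$, taken up to sign.

Let $\mathfrak a=\{u\in\mathbb R^n:\sum u_i=0\}$, with the measure $du=du_1\cdots du_d$ and the maximum norm $\|u\|$. Put $u^+=\max_i u_i$, so that $u^+\le\|u\|\le d\,u^+$. The matrices $a_u=\operatorname{diag}(e^{u_1},\dots,e^{u_n})$ form the *diagonal group* $A$. The simplex
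$$\Delta_t=\{u\in\mathfrak a:u^+\le t\}$$
has volume $vt^d$, where $v=n^d/d!$.

By Dirichlet's unit theorem, the normalized lattice of a full module in a totally real field of degree $n$ has a compact $A$-orbit. Such lattices exist for every $n$.

### 2.4 The Gap

Let $P_e(\Lambda,\sigma)$ be the error probability of $\Lambda$. For IC's of density one, the sphere packing bound [1, Theorem 4.2] is
$$P^{SB}(\sigma)=\Pr\{\sigma|z|\ge(\det\mathbf H/V_n)^{1/n}\}.$$

**Definition 2.2** (Gap). The *gap* of $\Lambda\in X$ is $G(\Lambda,\sigma)=P_e(\Lambda,\sigma)/P^{SB}(\sigma)$. We put
$$\mathcal B=\{\Lambda\in X:\liminf_{\sigma\to0}G(\Lambda,\sigma)<\infty\}.$$

The Voronoi cell of $\Lambda$ and the ball of volume one are the unit balls of the norms
$$Y_\Lambda(z)=\max_{x\in\Lambda'}\frac{2|\langle z,x\rangle|}{|x|^2},\qquad Y_0(z)=V_n^{1/n}|z|.$$

**Definition 2.3** (Voronoi moment). $\Phi(\Lambda)=E\{Y_\Lambda^p\}/E\{Y_0^p\}$.

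The function $\Phi$ is continuous by dominated convergence. If $\varrho(\xi)$ is the radius of the Voronoi cell in a uniformly random direction $\xi$, then $\Phi=E\{(V_n\varrho^n)^{-\alpha}\}$ and $E\{V_n\varrho^n\}=1$. The cell is not a ball, so Jensen's inequality gives $\Phi>1$.

Put $c_0=2^pE\{|z_1|^p\}/E\{Y_0^p\}$. Bounding the maximum in $Y_\Lambda^p$ below by one term, and above by $(2|z|/\lambda)^p$ or by the sum of all terms, gives
$$c_0\lambda^{-p}\le\Phi\le C\lambda^{-p},\qquad \Phi(\Lambda)\le c_0\sum_{x\in\Lambda'}|x|^{-p}.\tag{1}$$

## 3 Previous Results

### 3.1 Mean Values

**Theorem 3.1** (Siegel, Rogers [12]). *Let $\Lambda$ have law $m_X$, and let $f\ge0$ be Borel and even in each vector argument. Then*
$$E\sum_{x\in\Lambda'}f(x)=\frac1{2\zeta(n)}\int f,$$
*and for $n\ge3$,*
$$E\sum_{x\ne y\in\Lambda'}f(x,y)=\frac1{(2\zeta(n))^2}\iint f.$$

In particular $m_X\{\lambda\le r\}\le Cr^n$. For $n\ge3$ and integrable $f$, the variance of $\sum_{\Lambda'}f(x)$ is $\int f^2/(2\zeta(n))$.

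### 3.2 Ergodicity and Mixing

The measure $m_X$ is $A$-ergodic [13]. For any ergodic $A$-invariant probability measure $\mu$ and any $f\in L^1(\mu)$, the average of $f(a_u\Lambda)$ over $\Delta_t$ tends to $\int f\,d\mu$ for $\mu$-almost every $\Lambda$ [14, Chapter 6].

**Theorem 3.2** (Björklund, Einsiedler and Gorodnik [15, Theorem 1.1]). *For each $k\ge2$ there are $c,C>0$ such that, for all $\phi_i\in C_c^\infty(X)$ and $w_i\in\mathfrak a$,*
$$\Big|\int\prod_{i=1}^k\phi_i(a_{w_i}\Lambda)\,dm_X-\prod_{i=1}^k\int\phi_i\,dm_X\Big|\le Ce^{-c\min_{i\ne j}\|w_i-w_j\|}\prod_{i=1}^k\mathcal S(\phi_i).$$
*Here $\mathcal S$ is an $L^2$ Sobolev norm of fixed order, weighted by a fixed negative power of the injectivity radius.*

### 3.3 Measure Rigidity

**Theorem 3.3** (Einsiedler, Katok and Lindenstrauss [8, Theorem 1.3]). *Let $n\ge3$, and let $\mu$ be an ergodic $A$-invariant probability measure on $X$ for which some element of $A$ has positive entropy. Then $\mu$ is the invariant measure on a closed orbit of a closed connected group containing $A$.*

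## 4 The Gap of Lattices in Fading Channels

### 4.1 Main Results

**Theorem 4.1** (Threshold). *Let $n\ge2$ and let the fading have order $\alpha$.*

1. *If $\alpha<1$, then $G(\Lambda,\sigma)\to\int\Phi\,dm_X<\infty$ as $\sigma\to0$, for almost every $\Lambda$.*
2. *If $\alpha\ge1$ and $n=2$, then $\mathcal B$ has measure zero and full Hausdorff dimension 3.*
3. *If $\alpha\ge1$ and $n\ge3$, then $\mathcal B$ has Hausdorff dimension $n-1$. Moreover, for every $\Lambda_0\in X$, the set $\{U\in SO(n):U\Lambda_0\in\mathcal B\}$ has Hausdorff dimension zero.*

**Theorem 4.2** (The best lattice). *Let $n\ge2$ and let the fading have order $\alpha$. The minimum*
$$\kappa(n,\alpha)=\min_\mu\int\Phi\,d\mu$$
*over $A$-invariant probability measures on $X$ is attained, and $1<\kappa<\infty$. As $\sigma\to0$,*
$$\inf_{\Lambda\in X}P_e(\Lambda,\sigma)\sim\kappa P^{SB}(\sigma),\qquad P^{SB}(\sigma)\sim\frac{q_0vE\{Y_0^p\}}{\alpha}\,\sigma^pT^d.\tag{2}$$
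*There is a single lattice with $G(\Lambda,\sigma)\to\kappa$. If the orbit $A\Lambda$ is compact, then $G(\Lambda,\sigma)$ tends to the average of $\Phi$ over that orbit.*

Section 4.2 relates the gap to orbit averages. The converse and direct parts of both theorems follow in Sections 4.3 and 4.4.

### 4.2 The Error Probability as an Orbit Integral

Write $\mathbf H=s\,a_u$ with $s=(\det\mathbf H)^{1/n}$. In these coordinates the fading law is $n\,q(se^u)s^{p-1}\,ds\,du$, where $e^u=(e^{u_1},\dots,e^{u_n})$. Up to a null event, an error occurs exactly when $s<\sigma Y_{a_u\Lambda}(z)$. For $L\in X$ define
$$F_\sigma(u,L)=\frac{p}{q_0\sigma^pE\{Y_0^p\}}\,E\int_0^{\sigma Y_L}q(se^u)s^{p-1}\,ds.$$
Then
$$P_e(\Lambda,\sigma)=\frac{q_0E\{Y_0^p\}}{\alpha}\,\sigma^p\int_{\mathfrak a}F_\sigma(u,a_u\Lambda)\,du.\tag{3}$$
Replacing $Y_L$ by $Y_0$ gives the same formula for $P^{SB}$.

**Lemma 4.1** (Weights). *Put $r=e^{u^+-T}$. There is a nondecreasing function $\varepsilon$ with $\varepsilon(0+)=0$ such that, for all $u$, $L$ and $\sigma$:*

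- (a) $F_\sigma(u,L)\le C\min(1,r^{-\theta})\,\Phi(L)$;
- (b) $|F_\sigma(u,L)-\Phi(L)|\le\varepsilon(r/\lambda(L))\,\Phi(L)$;
- (c) $F_\sigma(u,L)\ge c\min(1/\lambda(L),1/r)^p$.

*Proof.* The bound $q\le C$ gives $F_\sigma\le C\Phi$. The bound $q(se^u)\le C(se^{u^+})^{-\theta}$ gives
$$F_\sigma\le Cr^{-\theta}E\{Y_L^{p-\theta}\}\le Cr^{-\theta}\Phi^{1-\theta/p}\le Cr^{-\theta}\Phi.$$
This proves (a).

In the range of integration, $\max_i se^{u_i}\le2|z|r/\lambda$. Hence
$$|F_\sigma-\Phi|\le C\lambda^{-p}E\Big\{|z|^p\sup_{\max h_i\le2|z|r/\lambda}|q(h)-q_0|\Big\}.$$
Now (b) follows from (1) and dominated convergence.

For (c), the event $Y_L\ge1/\lambda$ has probability at least $\Pr\{|z_1|\ge1/2\}$. Also $q(se^u)\ge q_0/2$ for $s\le c\sigma/r$. Integrate over $s\le\sigma\min(1/\lambda,c/r)$ on that event. ∎

The proofs of (a) and (b) also apply to $Y_0$, with $\Phi$ and $\lambda$ replaced by 1. The corresponding integral over $\mathfrak a$ is therefore asymptotic to $vT^d$. This proves the second formula in (2). With (3) it gives, uniformly in $\Lambda$,
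$$vT^dG(\Lambda,\sigma)=(1+o(1))\int_{\mathfrak a}F_\sigma(u,a_u\Lambda)\,du.\tag{4}$$

Define
$$I_\Lambda(t)=\int_{\Delta_t}\Phi(a_u\Lambda)\,du.$$

**Lemma 4.2** (Comparison). *Fix $0<\eta<1/2$ and put $T_\pm=(1\pm\eta)T$. For large $T$, each $\Lambda\in X$ satisfies at least one of the following.*

*(i) Both $T^dG(\Lambda,\sigma)$ and $I_\Lambda(T)$ are at least $ce^{p\eta T/2}$.*

*(ii) With $R=\int_{u^+>T_+}e^{-\theta(u^+-T)}\Phi(a_u\Lambda)\,du$,*
$$(1-o(1))I_\Lambda(T_-)\le vT^dG(\Lambda,\sigma)\le(1+o(1))I_\Lambda(T_-)+C\big[I_\Lambda(T_+)-I_\Lambda(T_-)+R\big].$$

*The $o(1)$ terms are uniform in $\Lambda$, and $C$ depends on neither $\Lambda$ nor $\eta$.*

*Proof.* Suppose that $\lambda(a_u\Lambda)<e^{-\eta T/2}$ at some $u\in\Delta_{T_-}$. The unit ball around $u$ lies in $\Delta_T$. On this ball $\lambda\le e^{1-\eta T/2}$ and $r\le e^{1-\eta T}$. Then (1), (4) and Lemma 4.1(c) give (i).

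Otherwise $r/\lambda\le e^{-\eta T/2}$ throughout $\Delta_{T_-}$. In (4), use Lemma 4.1(b) on $\Delta_{T_-}$ and Lemma 4.1(a) on its complement. This gives (ii). ∎

**Corollary 4.1.**

*(a) If $I_\Lambda(t)=O(t^d)$, then $G(\Lambda,\sigma)$ is bounded as $\sigma\to0$. If $I_\Lambda(t)/(vt^d)$ has a finite limit, then $G(\Lambda,\sigma)$ has the same limit.*

*(b) If $\sigma_k\to0$ and $G(\Lambda_k,\sigma_k)\le M$, then for each $0<\eta<1/2$,*
$$I_{\Lambda_k}((1-\eta)T_k)\le(M+o(1))\,vT_k^d.$$

*Proof.* The hypotheses exclude alternative (i) for large $T$, which proves (b). In (a), the polynomial growth of $I_\Lambda$ gives $R\to0$. Let $T\to\infty$ and then $\eta\to0$. ∎

### 4.3 Converse Part

#### 4.3.1 No lattice beats $\kappa$

A compact orbit carries an invariant probability measure, so the infimum $\kappa$ is finite. By (1), the sublevel sets of $\Phi$ are compact. Probability measures with bounded $\int\Phi$ therefore form a tight family. Since $\int\Phi$ is lower semicontinuous under weak convergence, the infimum is attained. Since $\Phi>1$, we have $\kappa>1$.

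Suppose that $G(\Lambda_k,\sigma_k)\le M$ and $\sigma_k\to0$. Let $\mu_k$ be the law of $a_u\Lambda_k$ for $u$ uniform in $\Delta_{(1-\eta)T_k}$. Corollary 4.1(b) gives
$$\int\Phi\,d\mu_k\le M(1-\eta)^{-d}+o(1).$$
A subsequence converges weakly to a probability measure. The limit is $A$-invariant, because a fixed translation changes $\Delta_t$ by a set of volume $O(t^{d-1})$. Hence $\kappa\le M(1-\eta)^{-d}$ for every $\eta$. This proves $\liminf_{\sigma\to0}\inf_\Lambda G\ge\kappa$.

#### 4.3.2 The set $\mathcal B$ is small for $\alpha\ge1$

In this subsection $\alpha\ge1$. Since $\lambda$ is bounded above, (1) gives
$$\lambda^{-n}\le C\Phi.\tag{5}$$
Let $E_{ij}$ denote the matrix units.

**Lemma 4.3** (Divergence). *Let $\mu$ be a probability measure on $X$ that is invariant under $A$ and under $\{I+sE_{ij}:s\in\mathbb R\}$ for some $i\ne j$. Then $\int\lambda^{-n}d\mu=\infty$.*

*Proof.* Take $(i,j)=(1,2)$ and suppose that the integral is finite. For Borel $D\subset\mathbb R^n$, let $\nu(D)$ be the $\mu$-average number of nonzero lattice points in $D$. By volume packing, a ball of radius $r$ about the origin contains at most $(3r/\lambda)^n1_{\{\lambda\le r\}}$ such points. Thus $\nu$ is locally finite, and dominated convergence gives
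$$\nu(\mathrm{Ball}(r))=o(r^n)\qquad(r\to0).$$

The two given groups generate a group that preserves both $\nu$ and Lebesgue measure. It acts transitively on each of the open cones $\{\pm x_2>0,\dots,\pm x_n>0\}$. Every lattice meets one of these cones, so one of them has positive $\nu$-measure. An invariant Radon measure on a homogeneous space is unique up to a scalar. On that cone, $\nu$ is therefore a positive multiple of Lebesgue measure. This gives $\nu(\mathrm{Ball}(r))\ge cr^n$, a contradiction. ∎

In particular $\int\Phi\,dm_X=\infty$. The ergodic theorem, applied to $\min(\Phi,M)$ for every integer $M$, gives $I_\Lambda(t)/t^d\to\infty$ almost everywhere. By Corollary 4.1(b), $m_X(\mathcal B)=0$.

**Lemma 4.4** (Zero entropy). *Let $n\ge3$. If $\mu$ is an $A$-invariant probability measure with $\int\lambda^{-n}d\mu<\infty$, then every element of $A$ has zero entropy with respect to $\mu$.*

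*Proof.* Almost every $A$-ergodic component has a finite integral, and entropy is the average of the entropies of the components. We may therefore assume that $\mu$ is ergodic.

If some entropy is positive, Theorem 3.3 applies. The group in that theorem is larger than $A$, because translations of a compact torus have zero entropy. Its Lie algebra is invariant under conjugation by $A$, so it contains some $E_{ij}$ with $i\ne j$. This contradicts Lemma 4.3. ∎

Fix $w\in\mathfrak a$ with $|w_i-w_j|\ge1$ for $i\ne j$, and put $K=\|w\|+1$. For a compact set $\Omega\subset X$, a number $M$ and a positive integer $t$, let
$$\mathcal E_t=\Big\{\Lambda\in\Omega:\int_{\|u\|\le Kt}\lambda(a_u\Lambda)^{-n}du\le Mt^d\Big\}.$$
The *$t$-tube* with center $\Lambda$ is
$$\{g\Lambda:\ g\in SL_n(\mathbb R),\ |g_{ii}-1|\le\tfrac12,\ |g_{ij}|\le e^{-t/2}\text{ for }i\ne j\}.$$

**Lemma 4.5** (Covering). *For $n\ge3$, the set $\mathcal E_t$ can be covered by $e^{o(t)}$ $t$-tubes.*

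*Proof.* See Appendix A. ∎

*Proof of the upper bounds in Theorem 4.1(3).* Let $\Lambda\in\mathcal B$, and choose $\sigma_k\to0$ along which its gap is bounded. Apply Corollary 4.1(b) with $\eta=1/4$, use (5), and take $t=\lfloor3T_k/(4K)\rfloor$. This shows that $\Lambda\in\mathcal E_t$ for infinitely many $t$, for some $(\Omega,M)$ in a fixed countable family. It suffices to treat one such pair.

The matrices $g$ defining a tube lie within $Ce^{-t/2}$ of a bounded subset of $A$. Each tube is therefore covered by $Ce^{dt/2}$ sets of diameter $Ce^{-t/2}$. For every $s>d$,
$$\sum_t e^{o(t)}e^{dt/2}e^{-st/2}<\infty.$$
The tails of this series bound the $s$-dimensional Hausdorff measure of $\limsup_t\mathcal E_t$, up to a constant. Hence $\dim_H\mathcal B\le d$.

Now suppose that $U\in SO(n)$ and that $U\Lambda_0=g\Lambda$ lies in a given tube. The matrix $g^{-1}U$ maps $\Lambda_0$ to $\Lambda$ and lies in a fixed compact set. The stabilizer of $\Lambda_0$ is discrete, so the number of possible values of $g^{-1}U$ is bounded independently of the tube.

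Two rotations with the same value satisfy $U_1U_2^{-1}=g_1g_2^{-1}$. This orthogonal matrix is within $Ce^{-t/2}$ of a positive diagonal matrix, and hence within $Ce^{-t/2}$ of $I$. The rotations with $U\Lambda_0\in\mathcal E_t$ are thus covered by $e^{o(t)}$ sets of diameter $Ce^{-t/2}$. The same summation gives dimension zero. ∎

### 4.4 Direct Part

Almost every ergodic component of a minimizing measure is again minimizing. The ergodic theorem for one such component gives a lattice with $I_\Lambda(t)/(vt^d)\to\kappa$. By Corollary 4.1(a), its gap tends to $\kappa$.

If $A\Lambda$ is compact, then $u\mapsto\Phi(a_u\Lambda)$ is periodic under a lattice in $\mathfrak a$. Its averages over $\Delta_t$ tend to the orbit average, and so does the gap. This completes the proof of Theorem 4.2. It also shows that $\mathcal B$ contains a $d$-dimensional torus, which completes Theorem 4.1(3).

If $\alpha<1$, then (1) and $m_X\{\lambda\le r\}\le Cr^n$ show that $\Phi\in L^1(m_X)$. The ergodic theorem and Corollary 4.1(a) give Theorem 4.1(1).

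Finally let $n=2$, and let $s_1\ne s_2$ be badly approximable numbers. Consider the lattice $\{(k+s_1l,\,k+s_2l):k,l\in\mathbb Z\}$. For $l\ne0$, one coordinate has absolute value at least $|s_1-s_2||l|/2$, and the other at least $c/|l|$. Thus $|x_1x_2|\ge c$ on all nonzero vectors.

Since $|a_ux|^2\ge2|x_1x_2|$, the orbit of the normalized lattice is bounded. By Corollary 4.1(a), every lattice on it has a bounded gap. The parameters $(u,s_1,s_2)$ are local coordinates on $X$, and the badly approximable numbers have dimension one [16]. The product inequality for Hausdorff dimension gives $\dim_H\mathcal B=3$. This completes Theorem 4.1. ∎

### 4.5 Extension to Periodic Constellations

Let $S$ be an IC of density one that is invariant under translations by a full-rank lattice $\Lambda$. Every Voronoi cell of $\mathbf HS$ lies in the corresponding translate of the cell of $\mathbf H\Lambda$. Hence $P_e(S,\sigma)\ge P_e(\Lambda,\sigma)$.

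By (2), rescaling $\sigma$ by a constant changes $P^{SB}$ by a bounded factor. So if $P_e(S,\sigma)/P^{SB}(\sigma)$ does not tend to infinity, the normalization of $\Lambda$ belongs to $\mathcal B$. The restrictions of Theorem 4.1 therefore apply to the period lattice of any such constellation.

### 4.6 Volume to Noise Ratio Analysis

Define $\sigma'\ge\sigma$ by $P^{SB}(\sigma')=P_e(\Lambda,\sigma)$. The loss in volume to noise ratio is $20\log_{10}(\sigma'/\sigma)$ dB. Put $T'=\ln(1/\sigma')$. As $P_e\to0$, formula (2) gives $G\sim e^{p(T-T')}(T'/T)^d$. Since $0\le\ln(T/T')\le(T-T')/T'$, the loss equals
$$\Big(\frac{20}{\alpha n}+o(1)\Big)\log_{10}G+o(1)\quad\text{dB}.\tag{6}$$
Every lattice outside $\mathcal B$ thus has a loss that tends to infinity.

In the AWGN channel every lattice has a bounded loss, because its Voronoi cell contains a ball. The distinction made by Theorem 4.1 is caused by the fading.

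## 5 The Gap of Random Lattices

### 5.1 Main Result

Put
$$\beta=\frac{2^d}{\zeta(n)},\qquad K_0=\frac{\Gamma(\alpha/2)^n}{2^d\,n\,\Gamma(p/2)}.$$

**Theorem 5.1.** *Let $n\ge3$, let the fading have order $\alpha\ge1$, and let $\Lambda$ have law $m_X$. As $\sigma\to0$:*

1. *If $\alpha=1$, then*
$$\frac{G(\Lambda,\sigma)}{\ln\ln(1/\sigma)}\to\frac{n-1}{\zeta(n)}\quad\text{in probability}.$$
2. *If $\alpha>1$, then*
$$\frac{G(\Lambda,\sigma)}{(\ln(1/\sigma))^{(\alpha-1)(n-1)}}\Rightarrow c_0K_0\beta^\alpha v^{\alpha-1}\sum_{j\ge1}\tau_j^{-\alpha},$$
*where the $\tau_j$ are the points of a Poisson process of rate one on $(0,\infty)$.*

The sum has Laplace transform $\exp(-\Gamma(1-1/\alpha)s^{1/\alpha})$, so it is stable of index $1/\alpha$. For Rayleigh fading it has the law of $\pi/(2Z^2)$, with $Z$ standard normal.

In Rayleigh fading the best lattices therefore have error probability of order $\sigma^{2n}T^{n-1}$, while a random lattice has order $\sigma^{2n}T^{2(n-1)}$ in probability. By (6), its loss is asymptotic to $10(1-1/n)\log_{10}T$ dB.

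### 5.2 Small Product Distances

Almost surely, no nonzero lattice vector has a zero coordinate. For such a vector $x$, put $N(x)=\prod|x_i|$. Let $u(x)\in\mathfrak a$ be the point at which all coordinates of $a_{u(x)}x$ have absolute value $N(x)^{1/n}$.

On each orthant $dx=dN\,du$. By Theorem 3.1, the points $(N(x),u(x))$, $x\in\Lambda'$, have the same first two factorial moment measures as a Poisson process of intensity $\beta\,dN\,du$.

**Lemma 5.1** (Poisson limit). *For $n\ge3$ and $t\to\infty$, the points $t^dN(x)$ with $x\in\Lambda'$ and $u(x)\in\Delta_t$ converge in distribution to a Poisson process of rate $\beta v$ on $(0,\infty)$.*

*Proof.* See Appendix B. ∎

Put $\psi(u)=(\sum_ie^{2u_i})^{-p/2}$. Then
$$|a_ux|^{-p}=N(x)^{-\alpha}\psi(u-u(x)).$$
Computing $\int_{(0,\infty)^n}e^{-|h|^2}\prod h_i^{\alpha-1}dh$ in the coordinates $h=se^u$ shows that $\int\psi=K_0$.

Let $\omega(b)=\int_{\Delta_t}\psi(u-b)\,du$. Since $\psi(u)\le e^{-p\|u\|/d}$, we have
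$$\omega(b)\le K_0,\qquad \omega(b)\le Ce^{-c(b^+-t)}\quad\text{for }b\notin\Delta_t.\tag{7}$$

### 5.3 Proof of the Main Result

We first find the limit of $I_\Lambda(t)$ and then pass to the gap.

**The case $\alpha>1$.** Let $S$ be the sum of $(t^dN(x))^{-\alpha}$ over $x\in\Lambda'$ with $u(x)\in\Delta_t$. Let $S_M$ be the part with $t^dN(x)\le M$. Then
$$E\{S-S_M\}=\frac{\beta vM^{1-\alpha}}{\alpha-1}.\tag{8}$$
The probability of a point $t^dN(x)$ below $\epsilon$ is at most $\beta v\epsilon$. Lemma 5.1 therefore gives $S\Rightarrow(\beta v)^\alpha\sum\tau_j^{-\alpha}$.

By (1) and (7), $t^{-\alpha d}I_\Lambda(t)\le c_0K_0S+c_0S_{\rm out}$, where
$$S_{\rm out}=\sum_{u(x)\notin\Delta_t}(t^dN(x))^{-\alpha}\omega(u(x)).$$
Truncating each term at one and integrating over $N$ gives
$$E\min(1,S_{\rm out})\le Ct^{-d}\int_{b\notin\Delta_t}\omega(b)^{1/\alpha}db=O(1/t).$$

For the lower bound, fix $M$. With probability tending to one, the points $u(x)$ that contribute to $S_M$ lie in $\Delta_{t-\sqrt t}$ and are more than $2\sqrt t$ apart. Indeed, the expected numbers of offending points and pairs are $O(t^{-1/2})$ and $O(t^{-d/2})$.

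On this event, integrate $\Phi(a_u\Lambda)\ge c_0|a_ux|^{-p}$ over the disjoint balls of radius $\sqrt t$ about these points. This gives $t^{-\alpha d}I_\Lambda(t)\ge(c_0K_0-o(1))S_M$. Letting $M\to\infty$ and using (8), we obtain
$$t^{-\alpha d}I_\Lambda(t)\Rightarrow c_0K_0(\beta v)^\alpha\sum_j\tau_j^{-\alpha}.\tag{9}$$

**The case $\alpha=1$.** The duplication formula gives
$$c_0V_n=\frac{2^n\Gamma(\frac{n+1}2)\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(n)}=2.$$
Let $\Psi(\Lambda)=c_0\sum_{x\in\Lambda',|x|\le1}|x|^{-n}$. Vectors longer than one contribute at most $2|z|$ to the maximum in $Y_\Lambda$, so $\Phi\le\Psi+C$. On the other hand, $\Phi\ge c_0\lambda^{-n}$ gives
$$\Psi-\Phi\le c_0\sum_{x\ne y\in\Lambda',\ |y|\le|x|\le1}|x|^{-n}.$$
The right side has finite mean by Theorem 3.1. Thus $\Phi-\Psi\in L^1(m_X)$, and
$$I_\Lambda(t)=\sum_{x\in\Lambda'}f(x)+O_P(t^d),$$
where
$$f(x)=c_0\int_{\Delta_t}|a_ux|^{-n}1_{\{|a_ux|\le1\}}du\le c_0\frac{\omega(u(x))}{N(x)}.$$

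Split the sum into the part $J_0$ with $N(x)<t^{-d}$ and the remaining part $J_1$. By (7), Theorem 3.1 and subadditivity of the square root,
$$E\{(J_0/t^d)^{1/2}\}\le C\int_0^{t^{-d}}(t^dN)^{-1/2}dN\int\omega^{1/2}=O(1),$$
$$\operatorname{Var}(J_1)\le C\int_{t^{-d}}^\infty N^{-2}dN\int\omega^2=O(t^{2d}).$$
Each $a_u$ preserves $N$ and Lebesgue measure. Polar coordinates therefore give
$$E\{J_1\}=\frac{c_0vt^d}{2\zeta(n)}\int_{|x|\le1,\ N(x)\ge t^{-d}}|x|^{-n}dx=\frac{c_0V_nvt^d}{2\zeta(n)}\,E\{\max(0,\ln(t^dN(\xi)))\},$$
with $\xi$ uniform on the unit sphere. Since $\ln N(\xi)$ is integrable, we conclude that
$$\frac{I_\Lambda(t)}{vt^d}=\frac{d}{\zeta(n)}\ln t+O_P(1).\tag{10}$$

**Passing to the gap.** Let $D_t=t^{\alpha d}$ if $\alpha>1$, and $D_t=t^d\ln t$ if $\alpha=1$. By (9) and (10), $I_\Lambda(t)/D_t$ converges in distribution to a finite limit $W$. Alternative (i) of Lemma 4.2 thus has probability tending to zero.

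To bound $R$, cover its domain by unit cubes. By (1), $\Phi(a_u\Lambda)$ varies by a bounded factor on each cube, and $E\{\Phi^{1/(2\alpha)}\}<\infty$. Subadditivity and the exponential weight give $E\{R^{1/(2\alpha)}\}\to0$.

Finally, $I_\Lambda(T_\pm)/D_T\Rightarrow(1\pm\eta)^{\alpha d}W$. The nonnegative variable
$$\arctan\frac{I_\Lambda(T_+)}{D_T}-\arctan\frac{I_\Lambda(T_-)}{D_T}$$
has a mean that tends to zero when $T\to\infty$ and then $\eta\to0$. By tightness, $(I_\Lambda(T_+)-I_\Lambda(T_-))/D_T$ tends to zero in probability in the same limit. Lemma 4.2(ii) now gives $vT^dG/D_T\Rightarrow W$, which is the theorem. ∎

## 6 Summary and Conclusions

At fixed dimension, the order $\alpha$ of the fading decides whether a typical lattice stays within a bounded gap of the sphere packing bound. It does for $\alpha<1$. For $\alpha\ge1$, a range that includes Nakagami-$m$ fading for all $m\ge1/2$, its gap tends to infinity. If also $n\ge3$, the exceptions have the dimension of a single diagonal orbit. All the limiting gaps depend on the fading only through $\alpha$. Unlike the dispersion in [1], they are unaffected by memory that preserves Definition 2.1.

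Some questions remain. We have not evaluated $\kappa(n,\alpha)$ or identified a minimizing lattice. We have not shown that, for $n\ge3$ and $\alpha\ge1$, the set $\mathcal B$ consists only of compact orbits. That statement would imply the Cassels–Swinnerton-Dyer conjecture on products of linear forms. Complex and multi-antenna channels are not treated here.

## Appendix A. Proof of the Covering Lemma

The argument adapts Misiurewicz's construction of invariant measures from separated sets [17, proof of Theorem 8.6]. Matrix norms below are operator norms.

**An invariant measure.** Choose points of $\mathcal E_t$ successively, each outside the tubes centered at the earlier ones. Every tube contains a ball about its center whose radius depends only on $t$. By compactness of $\Omega$, the process ends with a finite set $S_t$ whose tubes cover $\mathcal E_t$. We must show that $\ln|S_t|=o(t)$, and we may ignore those $t$ for which $S_t$ is empty.

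Put $a=a_w$. For $b\in\mathfrak a$ with $\|b\|\le t/4$, let $\nu_b$ be the uniform measure on $a_bS_t$, and let
$$\bar\nu_b=\frac1{2t+1}\sum_{|j|\le t}(a^j)_*\nu_b.$$
Let $\mu_t$ be the average of $\bar\nu_b$ over these $b$. Since $\|b+jw\|\le Kt$, the definition of $\mathcal E_t$ gives $\int\lambda^{-n}d\mu_t\le CM$.

Pass to a subsequence along which $\ln|S_t|/t$ tends to its upper limit and $\mu_t$ converges weakly to a probability measure $\mu$. The averaging over $b$ makes $\mu$ invariant under $A$. Also $\int\lambda^{-n}d\mu\le CM$. By Lemma 4.4, the entropy $h_\mu(a)$ is zero.

**A partition.** By Minkowski's second theorem, each $L\in X$ has $n$ independent vectors of length at most $C\lambda(L)^{1-n}$. An automorphism of $L$ that moves each of them by less than $\lambda(L)$ is the identity. Hence, for a small $c_1>0$,
$$g\mapsto gL\quad\text{is injective on }\{\|g-I\|\le c_1\lambda(L)^n\}.\tag{11}$$

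Fix a much smaller $c_2>0$. In each nonempty layer $\{2^{-k-1}<\lambda^n\le2^{-k}\}$ choose a maximal $c_22^{-k}$-separated set. By (11) and volume packing, it has at most $C2^{k(n^2-1)}$ points. Around each point take a ball with radius between $c_22^{-k}$ and $2c_22^{-k}$ whose boundary is $\mu$-null.

List the balls in order of increasing $k$, and remove from each ball the earlier ones. The resulting partition $\mathcal P=\{P_1,P_2,\dots\}$ of $X$ has $\mu$-null boundaries and two further properties.

- If $L$ and $\tilde L$ lie in one cell, then $\tilde L=gL$ with $\|g-I\|\le Cc_2\lambda(L)^n$, where $C$ does not depend on $c_2$.
- On $P_i$ we have $\lambda^{-n}\ge c\,i^{1/(n^2-1)}$.

**Distinct itineraries.** Suppose that $a^jL$ and $a^j\tilde L$ share a cell for every $|j|\le t$. Write $a^j\tilde L=g_ja^jL$ as in the first property. Both $ag_ja^{-1}$ and $g_{j+1}$ map $a^{j+1}L$ to $a^{j+1}\tilde L$. The matrix $a$ changes $\lambda$ by a bounded factor, so for small $c_2$ these two matrices are equal by (11).

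Thus $g_j=a^jg_0a^{-j}$, and $\|g_j-I\|\le1/2$ for $|j|\le t$. Taking $j=\pm t$ shows that the off-diagonal entries of $g_0$ are at most $e^{-t}$ in absolute value.

Conjugation by $a_b$ multiplies these entries by at most $e^{t/2}$ and preserves the diagonal. If two points of $a_bS_t$ had the same itinerary, the later of the corresponding points of $S_t$ would lie in the tube of the earlier one. This is excluded by construction. Writing $\mathsf H$ for the entropy of a partition, we get
$$\mathsf H_{\nu_b}\Big(\bigvee_{|j|\le t}a^{-j}\mathcal P\Big)=\ln|S_t|.\tag{12}$$

**The entropy bound.** Let $\mathcal Q$ be the finite partition obtained by merging all $P_i$ with $i>J$, where $J\ge1$. Since $\sum_{i>J}i^{-2}\le1$, Gibbs' inequality and the second property give, for every probability measure $\nu$,
$$\mathsf H_\nu(\mathcal P\mid\mathcal Q)\le2\sum_{i>J}\nu(P_i)\ln i\le\epsilon_J\int\lambda^{-n}d\nu,\qquad\epsilon_J\to0.\tag{13}$$

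Put $\mathcal Q^\ell=\bigvee_{j=0}^{\ell-1}a^{-j}\mathcal Q$. Cut the time interval into blocks of length $\ell$ and average over the $\ell$ offsets. Subadditivity and concavity of entropy give
$$\frac1{2t+1}\mathsf H_{\nu_b}\Big(\bigvee_{|j|\le t}a^{-j}\mathcal Q\Big)\le\frac1\ell\mathsf H_{\bar\nu_b}(\mathcal Q^\ell)+\frac{2\ell\ln(J+1)}{2t+1}.$$

Combine this with (12), apply (13) to each $(a^j)_*\nu_b$, and average over $b$. By concavity,
$$\frac{\ln|S_t|}{2t+1}\le\frac1\ell\mathsf H_{\mu_t}(\mathcal Q^\ell)+CM\epsilon_J+\frac{2\ell\ln(J+1)}{2t+1}.$$
The boundaries are $\mu$-null, so $\mathsf H_{\mu_t}(\mathcal Q^\ell)\to\mathsf H_\mu(\mathcal Q^\ell)$ along the subsequence. Let $t\to\infty$, then $\ell\to\infty$, and then $J\to\infty$. The upper limit of the left side is at most $h_\mu(a)=0$. ∎

## Appendix B. Proof of the Poisson Limit Lemma

Let $B\subset(0,\infty)$ be a finite union of bounded intervals, of total length $|B|>0$. Let $W_t$ count the vectors $x\in\Lambda'$ with $t^dN(x)\in B$ and $u(x)\in\Delta_t$. Then $E\{W_t\}=\beta v|B|$. By Kallenberg's criterion [18], it suffices to prove
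$$\Pr\{W_t=0\}\to e^{-\beta v|B|}.$$

**Smoothing.** Tile $\mathfrak a$ by the cubes $b+Q$, where $b\in\mathfrak a\cap\mathbb Z^n$ and $Q=\{u:0\le u_i<1\text{ for }i\le d\}$. Let $\mathcal W$ be the set of $b$ with $b+Q\subset\Delta_t$, so that $|\mathcal W|\sim vt^d$. Put
$$D=\{x:t^dN(x)\in B,\ u(x)\in Q\}.$$
Since $u(a_bx)=u(x)-b$, the number of counted vectors with $u(x)\in b+Q$ is $|(a_b\Lambda)'\cap D|$.

Let $\mathcal O$ be the ball of radius $1/t$ about $I$ in $SL_n(\mathbb R)$, and let $D^-=\{x:\mathcal Ox\subset D\}$. The coordinates of a vector in $D$ have comparable absolute values. An element of $\mathcal O$ therefore changes $\ln N(x)$ and $u(x)$ by $O(1/t)$. Hence $\operatorname{vol}D^-\sim\operatorname{vol}D$.

By the two formulas of Theorem 3.1 and the bound $m_X\{\lambda<1/t\}=O(t^{-n})$, the set
$$\{L:L'\cap D^-\ne\emptyset,\ \lambda(L)\ge1/t\}$$
has measure $(\beta|B|+o(1))t^{-d}$. Convolve its indicator with a smooth probability density supported in $\mathcal O$, whose derivatives are bounded by powers of $t$. We obtain $\phi\in C_c^\infty(X)$ with
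$$0\le\phi(L)\le1_{\{L'\cap D\ne\emptyset\}},\qquad\int\phi\,dm_X\sim\beta|B|t^{-d},\qquad\mathcal S(\phi)\le t^C.$$
The last bound uses (11) and the fact that $\lambda\ge c/t$ on the support of $\phi$.

Put $\phi_b=\phi(a_b\Lambda)$. For $b\in\mathcal W$, it is at most the indicator that $b+Q$ contains a counted point. Also $E\{W_t-\sum_{b\in\mathcal W}\phi_b\}\to0$. Therefore
$$\Pr\{W_t=0\}=E\prod_{b\in\mathcal W}(1-\phi_b)+o(1).$$
By the Bonferroni inequalities, it remains to prove, for each $k\ge1$, that
$$\sum_{b_1,\dots,b_k\in\mathcal W\text{ distinct}}E\{\phi_{b_1}\cdots\phi_{b_k}\}\to(\beta v|B|)^k.\tag{14}$$

**Separated tuples.** Put $\ell_j=(\ln t)^{j+2}$. Consider the tuples whose mutual distances all exceed $\ell_0$. Their number is asymptotic to $(vt^d)^k$. For each of them the error in Theorem 3.2 is at most $t^Ce^{-c\ell_0}$, which is smaller than every negative power of $t$. Their contribution tends to the right side of (14).

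**Other tuples.** We use a clustering argument of the kind used in [19]. By the pigeonhole principle, each remaining tuple has an index $0\le j<k^2$ such that no mutual distance lies in $(\ell_j,\ell_{j+1}]$. For large $t$, being at distance at most $\ell_j$ is then an equivalence relation on the tuple. It has $r<k$ classes, separated by more than $\ell_{j+1}$. For given $j$ and $r$ there are at most $Ct^{dr}\ell_j^{dk}$ such tuples.

Keep two factors $\phi_b\phi_{b'}$ from a class with at least two elements, and one factor from every other class. Bound the remaining factors by one. Different cubes require different primitive vectors, so Theorem 3.1 gives $E\{\phi_b\phi_{b'}\}\le Ct^{-2d}$.

The product $\phi_b\phi_{b'}$ is a translate of $\phi\cdot(\phi\circ a_{b'-b})$, whose Sobolev norm is at most $t^Ce^{C\ell_j}$ by the Leibniz rule. Treat it as one function and, if $r\ge2$, apply Theorem 3.2. In all cases
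$$E\{\phi_{b_1}\cdots\phi_{b_k}\}\le Ct^{-d(r+1)}+t^Ce^{C\ell_j-c\ell_{j+1}}.$$
The total contribution of these tuples is $O(t^{-d}(\ln t)^C)$. This proves (14). ∎
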